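# The Number of Outcome Regressions Needed for Doubly Robust Estimation of Longitudinal Win Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Category-level doubly robust estimators of a weighted win probability, with $K$ ordinal categories and $T$ visits, use $2T(K-1)$ outcome regression functions. The efficient influence function contains only two. We determine how many are needed under positivity and an otherwise unrestricted data distribution, when a propensity estimate has error $\alpha$ and a black-box learner regresses any additive outcome score on the covariates with relative error $\beta$. For fixed $K$, $T$ and positive visit weights, the doubly robust rate $n^{-1/2}+\alpha\beta$ requires exactly $T(K-1)+1$ regressions if $K$ is odd and $T(K-2)+2$ if $K$ is even. With fewer, an error of order $\alpha^2$ remains even if every regression is exact. We then let $K$ and $T$ grow. For equal weights and $2\le m\le T\lfloor K/3\rfloor$ regressions, the minimax error is $n^{-1/2}+\alpha\beta+\alpha^2\min(m,T)m^{-5/2}$, up to logarithmic factors in $K$ and $n$. A corresponding rate holds for arbitrary weights when $K\ge3m$. The estimator attaining these rates regresses random scores of the outcome, and it supports efficient Wald inference under explicit rate conditions.

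**Keywords:** Causal inference; double robustness; longitudinal ordinal outcomes; minimax lower bounds; win probability.

## 1 Introduction

A patient's course is often recorded on an ordered scale at several visits. Desirability of Outcome Ranking is one such scale (Evans et al., 2015). Two treatments can be compared by the probability that a patient under one fares better than an independent patient under the other, averaged over visits. Liu, Kudela, Gamalo and Kundu (2026) estimate this summary from observational data by first estimating every conditional category probability. In their application, seven categories at six visits give 72 regression functions. A parametric ordinal model ties these functions together, but an analyst who distrusts the model may have to train and tune a flexible learner for each. Finer rankings and daily assessments increase the count further. Yet the target is one number, and its efficient influence function involves one regression per arm. How many regressions does double robustness require?

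Augmented inverse-probability weighting (AIPW) has a bias bounded by the product of the propensity and outcome errors (Robins et al., 1994). Its extensions to Mann–Whitney effects use a model for pairs of participants or for the conditional outcome distribution (Wu et al., 2014; Mao, 2018). Escanciano and Gazzei (2026) debias general functionals of conditional distributions. In the structure-agnostic framework of Balakrishnan et al. (2023), the product rate is optimal for average treatment effects (Jin and Syrgkanis, 2025). Recent refinements separate a learner's approximation and stochastic errors (Gu et al., 2026; Hu and Simchi-Levi, 2026). These optimality results take the list of nuisance functions as given.

Two lines of work are closer to our question. Kallus et al. (2024) estimate a quantile effect with one outcome regression per arm, chosen using a weighted pilot estimate. Applied to a win probability, their idea gives a two-regression estimator whose error includes the square of the propensity error. Gopalan et al. (2025) study two parties who each know a distribution on an ordered set. They show that estimating the probability that one draw exceeds the other to accuracy $\rho$ takes about $\rho^{-2/3}$ bits of communication. Their problem has no covariates. A regression returns a whole function of the covariates, and we find that this changes the single-visit exponent from $2/3$ to $2/5$.

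We give three results, all for regressions of scores that add across visits. First, for fixed $K$ and $T$, we find the exact number needed for the doubly robust rate. It depends on the parity of $K$, and it nearly doubles if all scores must be chosen before any fit is seen. Second, we construct an estimator for any budget of at least two regressions, bound its error, and give conditions for efficiency. Third, we prove a lower bound that matches up to logarithmic factors, for equal weights with $m\le T\lfloor K/3\rfloor$ and for arbitrary weights with $m\le K/3$.

Section 2 defines the problem, and Section 3 gives the exact count. Sections 4 and 5 treat estimation and optimality with smaller budgets. Section 6 discusses limitations. All proofs are in the appendices.

## 2 Target estimand and regression budget

### 2.1 The weighted win probability

We observe $n\ge2$ independent copies of $O=(X,A,Y)\sim P$. The covariate $X$ lies in an infinite standard Borel space, $A\in\{0,1\}$ is treatment, and $Y=(Y(1),\dots,Y(T))\in\{1,\dots,K\}^T$ with $K\ge2$. Let $\pi_a(x)=P(A=a\mid X=x)$ and $\pi=\pi_1$. Define
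$$
p_{at,k}=\mathbb E\,P\{Y(t)=k\mid A=a,X\}.
$$
Let $p_a=(p_{a1},\dots,p_{aT})$ be the resulting array of probability vectors. Put $S_{k\ell}=\operatorname{sgn}(k-\ell)$. For positive weights $\omega_t$ summing to one, the target is
$$
\Psi=\tfrac12+\tfrac12\,\mathsf S(p_1,p_0),\qquad 
\mathsf S(u,v)=\sum_{t=1}^T\omega_t\,u_t^\top Sv_t .
$$
Under consistency, conditional exchangeability and positivity, this is the weighted between-participant win probability, with ties counted as one half (Liu et al., 2026, Proposition 1).

A *score* is a function $f(y)=\sum_t f_t(y_t)$. Category indicators, threshold indicators and rank sums are examples. Write
$$
Q_af(x)=\mathbb E\{f(Y)\mid A=a,X=x\},\qquad E_af=\mathbb E\,Q_af(X),\qquad \|f\|_{(a)}^2=E_a(f^2),
$$
$$
\varphi_a(f)=Q_af(X)+\frac{I(A=a)}{\pi_a(X)}\{f(Y)-Q_af(X)\}.
$$
The efficient influence function given by Liu et al. can be written as
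$$
\phi=\sum_{a=0}^1\{\varphi_a(h_a)-E_ah_a\},
$$
where $h_1(y)=\frac12\sum_t\omega_t(Sp_{0t})_{y_t}$ and $h_0(y)=\frac12\sum_t\omega_t(S^\top p_{1t})_{y_t}$. Only two regressions appear, but the score needed in each arm depends on the unknown distribution in the other.

### 2.2 Procedures with a limited number of regressions

The analyst has a propensity estimate $\widehat\pi$ and a *learner*, which is a measurable map sending an arm $a$ and a score $f$ to a function $\widehat Q_af$. Both are treated as fixed, as when they are trained on separate data. Let $\|\cdot\|_2$ be the $L_2(P_X)$ norm and $\|\cdot\|$ the Euclidean norm.

**Assumption 1 (Positivity and nuisance accuracy).** For given $\varepsilon\in(0,1/4]$ and $\alpha,\beta\in[0,1]$:

(i) $\pi$ and $\widehat\pi$ take values in $[\varepsilon,1-\varepsilon]$;

(ii) $\|\widehat\pi-\pi\|_2\le\alpha$;

(iii) $\|\widehat Q_af-Q_af\|_2\le\beta\|f\|_{(a)}$ for each arm and score.

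An *instance* is a triple $(P,\widehat\pi,\widehat Q)$ satisfying Assumption 1. Nothing else is known about $P$, including its covariate distribution.

An *$m$-regression procedure* receives the sample and $\widehat\pi$ and may randomize. It submits at most $m$ pairs $(a,f)$ in sequence, sees the entire function $\widehat Q_af$ after each, and returns an estimate. All other computation is free. The procedure is *nonadaptive* if it chooses all pairs before seeing any fit. These choices may still depend on the sample.

We write $Z=O_p(\rho)$ if, for every $\delta>0$, there is a constant $C$ such that $\mathbb P(|Z|>C\rho)\le\delta$ for all $n$ and all instances. An error $\rho$ is *unavoidable* if, for a constant $c>0$, every procedure has an instance on which
$$
\mathbb P(|\widehat\Psi-\Psi|\ge c\rho)\ge c.
$$
An error that is both attained and unavoidable is the *minimax rate*. Unless stated otherwise, constants depend only on $\varepsilon$ and $\delta$.

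Let $e_n=n^{-1/2}+\alpha\beta$ denote the doubly robust rate. Split the sample into halves $I_1,I_2$ with empirical averages $P_1,P_2$. Let $\widehat\varphi_a(f)$ be $\varphi_a(f)$ with $\widehat\pi$ and $\widehat Q_af$ substituted.

## 3 The exact number of regressions

Define
$$
m^\star=\begin{cases}T(K-1)+1,&K\text{ odd},\\ T(K-2)+2,&K\text{ even}.\end{cases}
$$

**Theorem 1 (Exact count).** Suppose Assumption 1 holds, and allow constants to depend on $K$, $T$ and $\omega$.

(i) The minimax rate over $m$-regression procedures is $e_n$ if $m\ge m^\star$, and $e_n+\alpha^2$ if $2\le m<m^\star$.

(ii) For nonadaptive procedures, the same holds with $m^\star$ replaced by $2m^\star-2$.

Both statements remain true if the learner accepts arbitrary functions of the trajectory.

The upper bounds are proved in Appendices A and B, and the lower bounds in Appendix C. The table gives the counts for a binary outcome and for the two designs of Liu et al.

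| Design | Adaptive | Nonadaptive | All category probabilities |
|---|---|---|---|
| $K=2$, any $T$ | 2 | 2 | $2T$ |
| $K=4$, $T=6$ | 14 | 26 | 36 |
| $K=7$, $T=6$ | 37 | 72 | 72 |

For odd $K$, the category-level construction therefore uses the fewest regressions possible for a nonadaptive method. Adaptivity saves almost half of them, because once the control distribution has been estimated, one regression in the treated arm suffices.

The lower bound holds at $\beta=0$. With seven categories and six visits, 36 exact regressions cannot give uniform consistency under a misspecified propensity model.

The parity effect comes from the alternating vector $z=(1,-1,1,\dots)^\top$. For even $K$, it sums to zero and satisfies $Sz=\mathbf 1$. Moving a marginal distribution along $z$ then changes the win probability by an amount that does not depend on the other arm. One regression covers these $T$ directions together.

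## 4 Estimation with fewer regressions

The coefficient of $\alpha^2$ in Theorem 1 depends on $K$ and $T$. We now show that it can be made small with far fewer than $m^\star$ regressions. The weights enter through
$$
\tau(m)=\min_{B\subseteq\{1,\dots,T\}}\Big\{\frac1m\Big(\sum_{t\in B}\sqrt{\omega_t}\Big)^2+\sum_{t\notin B}\omega_t\Big\}.
$$
We have $1/m\le\tau(m)\le1$, and $\tau(r)\le(m/r)\tau(m)$ for $r\le m$. For equal weights, minimizing the quadratic in $|B|$ gives
$$
\tfrac12\min(1,T/m)\le\tau(m)\le\min(1,T/m).\tag{1}
$$

### 4.1 A Euclidean representation

We use the classical dyadic decomposition of a triangular matrix (see Kwapień and Pełczyński, 1970). Let $L=\lceil\log_2K\rceil$, and write $y_t-1$ with $L$ binary digits. For each nonempty binary string $s$ of length at most $L$, set
$$
\Phi_{t,s}(y)=\sqrt{\omega_t/L}\;I(s\text{ is a prefix of }y_t-1).
$$
Then $\|\Phi(y)\|=1$. Define an orthogonal matrix $U$ by $(Uv)_{t,s1}=v_{t,s0}$ and $(Uv)_{t,s0}=-v_{t,s1}$ for strings $s$ of length $0,\dots,L-1$. The first digit at which two categories differ determines their order, so
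$$
L\langle\Phi(y),U\Phi(y')\rangle=\sum_t\omega_t\operatorname{sgn}(y_t-y_t').
$$
With $\mu_a=E_a\Phi$, it follows that
$$
\Psi=\tfrac12+\tfrac L2\langle\mu_1,U\mu_0\rangle.\tag{2}
$$

Each vector $u$ defines a score $f_u=\langle u,\Phi\rangle$. The conditional mean $\eta_a(x)=Q_a\Phi(x)$ lies in the convex hull $\mathcal C$ of the values of $\Phi$, which is a linear image of a product of $T$ simplices.

### 4.2 The estimator

Fix $r\ge1$. Choose $B$ attaining $\tau(r)$, and let $\Pi$ project onto the coordinates with $t\in B$. Draw independent matrices $G,G',G''$, each with $r$ independent standard Gaussian rows of the same dimension as $\Phi$. For a matrix $F$ with rows $u_j$, let $\widehat Q_a[F]$ be the vector of fits $\widehat Q_af_{u_j}$.

**Step 1: Reconstruction.** In each arm, let $\widehat\eta_a(x)$ be the least-norm minimizer of
$$
\|G\Pi u-\widehat Q_a[G\Pi](x)\|\quad\text{over }u\in\mathcal C.
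$$

**Step 2: Balancing.** Put $H_a(x)=\widehat Q_a[G'](x)-G'\widehat\eta_a(x)$. Choose real weights $(\gamma_i)_{i\in I_1}$, equal to zero outside arm $a$, to minimize
$$
J(\gamma)=n^{-1/2}P_1\Big\{\gamma-\frac{I(A=a)}{\widehat\pi_a(X)}\Big\}^2+\frac1r\big\|P_1\{(\gamma-1)H_a(X)\}\big\|^2.
$$
The pilot estimate of $\mu_a$ is
$$
\widetilde\mu_a=P_1\big[\widehat\eta_a(X)+\gamma\{\Phi(Y)-\widehat\eta_a(X)\}\big].
$$

**Step 3: Correction.** Let $\Delta_a(u)=P_2\widehat\varphi_a(f_u)-\langle u,\widetilde\mu_a\rangle$. With $g_j''$ denoting the rows of $G''$, return
$$
\widehat\Psi_r=\frac12+\frac L2\Big\{\langle\widetilde\mu_1,U\widetilde\mu_0\rangle+\Delta_1(U\widetilde\mu_0)+\Delta_0(U^\top\widetilde\mu_1)+\frac1r\sum_{j=1}^r\Delta_1(g_j'')\,\Delta_0(U^\top g_j'')\Big\}.\tag{3}
$$

The estimator uses $6r+2$ regressions, and only two of its scores depend on the data. Both optimization problems are convex. For $r=0$, take $\widetilde\mu_a=P_1\{I(A=a)\Phi(Y)/\widehat\pi_a(X)\}$ and omit the sum in (3). This gives the nonadaptive two-regression estimator suggested by Kallus et al. (2024).

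Each step adapts an existing idea. Step 1 is label compression (Hsu et al., 2009). Step 2 applies residual balancing (Athey et al., 2018) to a randomized approximation of the range of the reconstruction error (Halko et al., 2011). Step 3 uses a random-projection estimate of an inner product (Alon et al., 1999), after deflation as in Meyer et al. (2021). Its final sum estimates the product of the two pilot errors. Liu et al. identify the corresponding product as the difference between their AIPW and direct one-step estimators.

### 4.3 Error bound and efficiency

Let $\widehat\Psi_r^{\rm CF}$ be the average of (3) and its version with the halves exchanged, weighted by the sizes of their evaluation halves. It uses $6r+4$ regressions. Let $\widehat\sigma^2$ be the sample variance of
$$
\tfrac L2\{\widehat\varphi_1(f_{U\widetilde\mu_0})+\widehat\varphi_0(f_{U^\top\widetilde\mu_1})\}(O_i),
$$
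where the pilots come from the half not containing $i$.

**Theorem 2 (Error bound and efficiency).** Suppose Assumption 1 holds. The constants below do not depend on $K$, $T$, $\omega$ or the budget.

(i) **Error bound.** For $m\ge2$ and $r=\lfloor(m-2)/6\rfloor$,
$$
\widehat\Psi_r-\Psi=O_p\big\{Le_n+L^2\alpha^2\tau(m)\,m^{-3/2}\big\}.
$$

(ii) **Expansion.** For $r\ge1$,
$$
\widehat\Psi_r^{\rm CF}-\Psi=\frac1n\sum_{i=1}^n\phi(O_i)+O_p\Big\{\alpha\beta+\frac{L^2\alpha^2\tau(r)}{r^{3/2}}+e_n\Big(\alpha+\beta+L\sqrt{e_n}+\frac L{\sqrt r}\Big)\Big\}.
$$

(iii) **Efficiency.** Suppose $\alpha$, $\beta$, $L^2/r$ and $L^4/n$ tend to zero, and
$$
\alpha\beta+L^2\alpha^2\tau(r)r^{-3/2}=o(n^{-1/2}).
$$
Then the remainder in (ii) is $o_p(n^{-1/2})$ and $\widehat\sigma^2-\operatorname{Var}(\phi)\to0$ in probability. If $\operatorname{Var}(\phi)$ is bounded away from zero, $\sqrt n(\widehat\Psi_r^{\rm CF}-\Psi)/\widehat\sigma$ is asymptotically standard normal.

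Appendix B contains the proof. Apart from logarithms, the three steps reduce the $\alpha^2$ term by the factors $\tau(r)$, $r^{-1}$ and $r^{-1/2}$. The first two gains use the fitted functions at individual covariate values, and the third uses only their AIPW averages.

## 5 Optimality

The next result shows that these three gains exhaust what is possible, up to logarithms.

**Theorem 3 (Lower bound).** Let $m\ge1$. Suppose either that $K\ge3m$, or that the weights are equal and $m\le T\lfloor K/3\rfloor$. Under Assumption 1, the error
$$
e_n+\frac{\alpha^2\,\tau(m)}{m^{3/2}\log n}
$$
is unavoidable for $m$-regression procedures, with an absolute constant.

The proof is in Appendix C. It constructs instances in which each regression, although exact and seen in full, reveals only one direction of an unknown confounding vector. It then uses rotational invariance, a standard device in lower bounds for adaptive linear measurements (Heinrich, 1992; Simchowitz et al., 2018).

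For equal weights and $2\le m\le T\lfloor K/3\rfloor$, Theorems 2 and 3 give the minimax rate, up to logarithmic factors, as
$$
n^{-1/2}+\alpha\beta+\begin{cases}\alpha^2m^{-3/2},&m\le T,\\ \alpha^2\,T\,m^{-5/2},&m\ge T.\end{cases}
$$
The decay becomes faster once there is about one regression per visit.

**Corollary 1 (Regressions needed for root-$n$ estimation).** Suppose Assumption 1 holds, the weights are equal, $3\le K\le n$, $\alpha^4n\ge1$ and $\alpha\beta\le n^{-1/2}$. Allow $K,T,\alpha,\beta$ to depend on $n$, and put
$$
m_n=\min\big\{KT,\ (\alpha^4n)^{1/3},\ (T^2\alpha^4n)^{1/5}\big\}.
$$
An error $O_p(n^{-1/2})$ is attainable with $O(m_n\log^2n)$ regressions, and is not attainable with $o(m_n/\log n)$. The same holds for arbitrary real-valued outcomes, with $KT$ removed from the minimum.

Appendix D gives the proof. As an example, take a propensity model that may be wrong, a learner with root-$n$ accuracy, and real-valued outcomes. Up to logarithms, $n^{1/5}$ regressions are necessary and sufficient for a fixed number of visits, and $n^{1/3}$ suffice for any number of visits.

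## 6 Discussion

Efficiency and double robustness make different demands on the outcome model. For a fixed scale and visit schedule, two regressions give root-$n$ error when $\alpha^2+\alpha\beta=O(n^{-1/2})$. Protection against a poorer propensity estimate requires further regressions, whose purpose is to estimate the interaction between the biases of the two arms.

The count is a relevant measure of cost when each response needs its own training and tuning. It is less relevant for linear smoothers, which handle many responses cheaply. The lower bounds do not cover multivariate learners, regressions on pairs of participants, or restrictions such as a proportional-probit model. The results are theoretical, and we have not examined finite-sample performance.

Three questions remain open. Theorems 2 and 3 differ by logarithmic factors. They do not describe how the coefficient of $\alpha^2$ vanishes as $m$ approaches $m^\star$. Finally, for $T>1$, Theorem 3 uses additivity of the scores, and nonadditive responses might improve the dependence on $T$.

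## Appendix A. Preliminary results

### A.1 AIPW for one score

**Lemma 1.** Under Assumption 1, for fixed scores $f,h$ and $v\in\{1,2\}$,
$$
|P\widehat\varphi_a(f)-E_af|\le C\alpha\beta\|f\|_{(a)},\qquad 
\mathbb E\{P_v\widehat\varphi_a(f)-E_af\}^2\le Ce_n^2\|f\|_{(a)}^2,
$$
$$
\|\widehat\varphi_a(f)-\varphi_a(h)\|_{L_2(P)}\le C\{(\alpha+\beta)\|f\|_\infty+\|f-h\|_\infty\}.
$$

*Proof.* The bias equals $P\{(1-\pi_a/\widehat\pi_a)(\widehat Q_af-Q_af)\}$, so Cauchy–Schwarz gives the first bound. The second follows from the first and $\|\widehat\varphi_a(f)\|_{L_2(P)}\le C\|f\|_{(a)}$. For the third, use linearity of $\varphi_a$ and
$$
\widehat\varphi_a(f)-\varphi_a(f)=\Big\{1-\frac{I(A=a)}{\widehat\pi_a}\Big\}(\widehat Q_af-Q_af)+I(A=a)\Big(\frac1{\widehat\pi_a}-\frac1{\pi_a}\Big)(f-Q_af).\qquad\square
$$

### A.2 The algebra of the comparison

Let $\mathcal A\subset(\mathbb R^K)^T$ consist of the arrays whose $T$ blocks have a common sum, denoted by $\operatorname{mass}(p)$. Let $\mathcal V$ be its subspace of mass zero. Define
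$$
\mathcal Z=\{u\in\mathcal V:\mathsf S(p,u)=0\text{ for all }p\in\mathcal A\},\qquad \mathcal H=\mathcal V\cap\mathcal Z^\perp.
$$

**Lemma 2.** (i) $\dim\mathcal H=m^\star-1$.

(ii) Let $p_1,p_0$ have mass one and satisfy $\mathsf S(p_1,p_0)\ne0$. Suppose subspaces $\mathcal N_1,\mathcal N_0\subseteq\mathcal H$ satisfy
$$
\mathsf S(\mathcal N_1,\mathcal N_0)=\mathsf S(\mathcal N_1,p_0)=\mathsf S(p_1,\mathcal N_0)=0.
$$
Then their codimensions in $\mathcal H$ sum to at least $m^\star$.

*Proof.* (i) If $u\in\mathcal Z$, testing against $\mathcal V$ shows that each $Su_t$ is a constant vector. Since $(Sv)_{k+1}-(Sv)_k=v_k+v_{k+1}$, we obtain $u_t=c_tz$.

For odd $K$, the entries of $z$ sum to one, so $\mathcal Z=\{0\}$. For even $K$, they sum to zero and $Sz=\mathbf 1$. Then $\mathsf S(p,u)=\operatorname{mass}(p)\sum_t\omega_tc_t$, so $\dim\mathcal Z=T-1$. The claim follows from $\dim\mathcal V=T(K-1)$.

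(ii) Put $N=\dim\mathcal H$ and $d_a=\dim\mathcal N_a$. For $u\in\mathcal N_0$ and $b,c\in\mathbb R$, consider the functional
$$
p\mapsto\mathsf S(p,u+cp_0)-b\operatorname{mass}(p)
$$
on $\mathcal A$. It vanishes on $\mathcal N_1\oplus\mathcal Z$.

Suppose it vanishes identically. Evaluation at $u+cp_0$ gives $bc=0$, by skew-symmetry. Evaluation at $p_1$ gives $b=c\,\mathsf S(p_1,p_0)$. Hence $b=c=0$, and then $u\in\mathcal Z\cap\mathcal H=\{0\}$.

These functionals therefore form a space of dimension $d_0+2$. Since $\dim\mathcal A=N+\dim\mathcal Z+1$, we get $d_1+d_0\le N-1$. Thus $2N-d_1-d_0\ge N+1=m^\star$. $\square$

### A.3 Upper bounds in Theorem 1

Let $v_1,\dots,v_N$ be an orthonormal basis of $\mathcal H$, where $N=m^\star-1$. The scores $f^{(j)}(y)=\sum_t(v_{jt})_{y_t}$ satisfy $E_af^{(j)}=\langle v_j,p_a\rangle$. With $\bar p$ the uniform array, set
$$
\widehat p_a=\bar p+\sum_jP_1\widehat\varphi_a(f^{(j)})\,v_j.
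$$
By Lemma 1, $\widehat p_a-p_a$ is a fixed element of $\mathcal Z$ plus an element of $\mathcal H$ of norm $O_p(e_n)$. Hence $\frac12+\frac12\mathsf S(\widehat p_1,\widehat p_0)$ has error $O_p(e_n)$. It uses $2N$ nonadaptive regressions.

For the adaptive bound, compute only $\widehat p_0$ and form $f(y)=\sum_t\omega_t(S\widehat p_{0t})_{y_t}$. Then $\|f\|_\infty=O_p(1)$ and $E_1f=\mathsf S(p_1,p_0)+O_p(e_n)$. Lemma 1, applied conditionally on $I_1$, shows that $\frac12+\frac12P_2\widehat\varphi_1(f)$ has error $O_p(e_n)$. It uses $N+1$ regressions.

For smaller budgets, Theorem 2(i) with $m=2$ gives $O_p(e_n+\alpha^2)$ nonadaptively. $\square$

## Appendix B. Proof of Theorem 2

We use the matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1). If $G$ has $r$ independent standard Gaussian rows, $g$ is a standard Gaussian vector and $\mathcal E$ is a fixed bounded set, then
$$
\mathbb E\sup_{v\in\mathcal E}\big|\|Gv\|-\sqrt r\|v\|\big|\le C\,w(\mathcal E),\qquad w(\mathcal E)=\mathbb E\sup_{v\in\mathcal E}|\langle g,v\rangle|,\tag{4}
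$$
with an absolute constant $C$.

Take $r\ge1$ until Step 5. In Steps 1–3, fix an arm $a$ and omit its subscript where possible. Define
$$
Z(x)=\widehat Q[G\Pi](x)-G\Pi\eta(x),\qquad Z'(x)=\widehat Q[G'](x)-G'\eta(x).
$$
Because $\|\Phi\|=1$, we have $\mathbb E\|f_g\|_{(a)}^2=1$ and $\mathbb E\|f_{\Pi g}\|_{(a)}^2\le1$. Assumption 1(iii) therefore gives
$$
\mathbb E\|Z(X)\|^2\le r\beta^2,\qquad \mathbb E\|Z'(X)\|^2\le r\beta^2.\tag{5}
$$

**Step 1: Reconstruction error.** Let $R=\eta-\widehat\eta$, which takes values in $\mathcal C-\mathcal C$. Then $\|R\|\le2$ and $\|(I-\Pi)R\|^2\le4\sum_{t\notin B}\omega_t$. Since $\eta(x)$ is feasible in the definition of $\widehat\eta(x)$,
$$
\|G\Pi R(x)\|\le2\|Z(x)\|.
$$
The maximum of $\langle\Pi g,\Phi(y)\rangle$ separates across visits. At each visit in $B$, it is a maximum of $K$ centered normal variables with variance $\omega_t$. Hence
$$
w\{\Pi(\mathcal C-\mathcal C)\}\le2\sqrt{2\log K}\sum_{t\in B}\sqrt{\omega_t}.
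$$
Applying (4) to this set controls $\|\Pi R(x)\|$ simultaneously for all $x$. With (5), we obtain
$$
P_1\|R\|^2=O_p(\bar\tau+\beta^2),\qquad \bar\tau=\min\{1,L\tau(r)\}.\tag{6}
$$

**Step 2: The weights.** Let $\gamma^*=I(A=a)/\pi_a(X)$ and $\kappa=\gamma-\gamma^*$. We have $H=G'R+Z'$, where $G'$ is independent of $R$. Thus $\mathbb E\|H(X)\|^2\le Cr$. Since $\mathbb E(\gamma^*-1\mid X)=0$,
$$
\mathbb EJ(\gamma^*)\le C(n^{-1/2}\alpha^2+n^{-1}).
$$
The inequality $J(\gamma)\le J(\gamma^*)$ and the triangle inequality give
$$
P_1\kappa^2\le4\sqrt n\,J(\gamma^*)=O_p(\alpha^2+n^{-1/2}),\qquad 
\frac1r\|P_1(\kappa H)\|^2\le4J(\gamma^*)=O_p(n^{-1/2}).\tag{7}
$$

**Step 3: Pilot error.** Write
$$
\widetilde\mu-\mu=(P_1\eta-\mu)+P_1\{\gamma(\Phi-\eta)\}+P_1\{(\gamma^*-1)R\}+P_1(\kappa R).
$$
Given $G$, the first and third terms are averages of independent, bounded, centered vectors. Their norms are $O_p(n^{-1/2})$.

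The weights do not depend on the outcomes. Given the Gaussian matrices, covariates and treatments, the second term is centered, with second moment at most $CP_1\gamma^2/n$. By (7), it is also $O_p(n^{-1/2})$.

For the last term, consider the ellipsoid
$$
\mathcal E=\{P_1(uR):u\in\mathbb R^{I_1},\ P_1u^2\le1\}.
$$
It is independent of $G'$, and $w(\mathcal E)\le(P_1\|R\|^2)^{1/2}$ by Cauchy–Schwarz and Jensen's inequality. The vector $v=P_1(\kappa R)$ belongs to $(P_1\kappa^2)^{1/2}\mathcal E$ and satisfies $G'v=P_1(\kappa H)-P_1(\kappa Z')$. Applying (4) conditionally on $G$ and the sample gives
$$
\sqrt r\|v\|\le\|P_1(\kappa H)\|+(P_1\kappa^2)^{1/2}\Big[(P_1\|Z'\|^2)^{1/2}+O_p\{(P_1\|R\|^2)^{1/2}\}\Big].
$$
Uniformity over $\mathcal E$ allows $\kappa$ to depend on $G'$. By (5)–(7),
$$
\|v\|^2=O_p\{n^{-1/2}+(\alpha^2+n^{-1/2})(\beta^2+\bar\tau/r)\}.
$$
Consequently, $\delta_a=\mu_a-\widetilde\mu_a$ satisfies
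$$
\|\delta_a\|=O_p(d),\qquad d^2=e_n+\alpha^2\bar\tau/r.\tag{8}
$$

**Step 4: The corrections.** Put $\widetilde f_1=f_{U\widetilde\mu_0}$ and $\widetilde f_0=f_{U^\top\widetilde\mu_1}$. Let $\widehat D$ be the average over $j$ in (3). By (2) and bilinearity,
$$
\widehat\Psi_r-\Psi=\frac L2\sum_a\{P_2\widehat\varphi_a(\widetilde f_a)-E_a\widetilde f_a\}+\frac L2\{\widehat D-\langle\delta_1,U\delta_0\rangle\}.\tag{9}
$$
We have $h_1=\frac L2f_{U\mu_0}$, $h_0=\frac L2f_{U^\top\mu_1}$ and $\|h_a\|_\infty\le1/2$. Also, $\|\widetilde f_a-2h_a/L\|_\infty\le\|\delta_{1-a}\|$. Conditionally on the pilots, Lemma 1 and Chebyshev's inequality show that the first term of (9) is
$$
P_2\phi+O_p\{\alpha\beta+(\alpha+\beta)n^{-1/2}+Lde_n\}.
$$

For the second term, Lemma 1 gives
$$
\Delta_1(g_j'')=\langle g_j'',\delta_1\rangle+\epsilon_{1j},\qquad 
\Delta_0(U^\top g_j'')=\langle g_j'',U\delta_0\rangle+\epsilon_{0j},
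$$
with $\mathbb E\epsilon_{aj}^2\le Ce_n^2$. The matrix $G''$ is independent of the pilots. Given the pilots, the products $\langle g_j'',\delta_1\rangle\langle g_j'',U\delta_0\rangle$ are independent, with mean $\langle\delta_1,U\delta_0\rangle$ and variance at most $2\|\delta_1\|^2\|\delta_0\|^2$. Bounding the remaining products by Cauchy–Schwarz yields
$$
\widehat D-\langle\delta_1,U\delta_0\rangle=O_p(d^2/\sqrt r+de_n+e_n^2).
$$
Since $e_n\le\sqrt2\,d$, we conclude that
$$
\widehat\Psi_r-\Psi=P_2\phi+O_p\{\alpha\beta+(\alpha+\beta)n^{-1/2}+Lde_n+Ld^2/\sqrt r\}.\tag{10}
$$

**Step 5: Conclusions.** The function $\phi$ is centered and bounded by a constant depending only on $\varepsilon$. For $m\ge8$, part (i) follows from (10), $d\le\sqrt3$ and $r\ge m/13$.

For $2\le m\le7$, we have $r=0$. The weighted pilot has bias of norm at most $\alpha/\varepsilon$, so $\|\delta_a\|=O_p(\alpha+n^{-1/2})$. Equation (9), with $\widehat D=0$, gives error $O_p\{L(e_n+\alpha^2)\}$. This proves (i) because $\tau(m)\ge1/7$.

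For (ii), substitute $d\le\sqrt{e_n}+r^{-1/2}$ in the term $Lde_n$ of (10), expand $d^2$ using (8), and average over the two assignments of halves.

Under the conditions of (iii), the remainder in (ii) is $o_p(n^{-1/2})$ and $Ld\to0$. By Lemma 1, the contributions defining $\widehat\sigma^2$ differ from $\phi(O_i)+2\Psi-1$ by $o_p(1)$ in empirical mean square. Boundedness of $\phi$ gives variance consistency and the Lindeberg condition. $\square$

## Appendix C. Lower bounds

Throughout, $\widehat\pi=1/2$. To show that a sum of at most three errors is unavoidable, it suffices to treat each separately.

### C.1 The term $e_n$

These bounds are known for average treatment effects (Jin and Syrgkanis, 2025). We verify them for our learner model. Let all visits carry the same outcome in $\{1,2\}$, so that $\Psi=\frac12+\frac12(p_{11,2}-p_{01,2})$.

First take $X\in\{1,2\}$ and $\pi=1/2$. Let the outcome equal $X$ under treatment and $1$ under control. Compare $P(X=2)=1/2$ with $P(X=2)=1/2+1/(4\sqrt n)$. The exact learner is the same in both cases. By Pinsker's inequality, the sample laws have total variation distance at most $8^{-1/2}$. The targets differ by $1/(8\sqrt n)$, so $n^{-1/2}$ is unavoidable.

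Next let $X$ be uniform on $M$ points, and draw independent fair signs $s_x$. Put $\pi(x)=1/2+\alpha s_x/4$. Under hypothesis $j\in\{0,1\}$, let outcome 2 have conditional probability $1/2$ under control and $1/2+j\beta(s_x-\alpha/2)/8$ under treatment.

The learner returns the average of the two values of $f$ on the possible trajectories. If these values differ by $b$, its error is at most $3\beta|b|/16$, whereas $\|f\|_{(a)}^2\ge5b^2/32$. Assumption 1 therefore holds.

Since $\mathbb E\{\pi(x)(s_x-\alpha/2)\}=0$, the two mixture laws of the sample agree whenever the $X_i$ are distinct. Their total variation distance is at most $n^2/M$. As $M\to\infty$, the targets converge in probability to $1/2$ and $1/2-\alpha\beta/32$. Hence $\alpha\beta$ is unavoidable.

### C.2 A common construction

Assume $\alpha>0$. The construction takes three inputs:

- probability arrays $p_0^\circ,p_1^\circ$;
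- a linear map $D:\mathbb R^N\to\mathcal V$ with $\max_t\|(D\xi)_t\|_{\ell_1}\le\|\xi\|$;
- an orthogonally invariant law $\nu$ on $\mathbb R^N\setminus\{0\}$ with $\mathbb E_\nu\|\xi\|^2\le N$.

Call $\xi$ *admissible* if both arrays $p_a^\circ+D\xi$ are nonnegative. Let $\nu_0$ be the probability that it is not. Let $\xi^{(1)}$ denote the first coordinate of $\xi$, and define
$$
\zeta=\frac\alpha4\,\mathbb E_\nu|\xi^{(1)}|\le1,\qquad 
\Psi_\theta=\tfrac12+\tfrac12\mathsf S(p_1^\circ+\zeta D\theta_1,\ p_0^\circ+\zeta D\theta_0).
$$

**Step 1: A random instance.** Draw $\theta_0,\theta_1$ independently and uniformly from the unit sphere. Take $M\ge n^2$ covariate values. Independently of $\theta$, draw a table of independent vectors $\xi_a(x)\sim\nu$. Set
$$
b_a(x)=1+\frac\alpha2\operatorname{sgn}\langle\theta_{1-a},\xi_{1-a}(x)\rangle,\qquad 
P(X=x,A=a)=\frac{b_a(x)}{2M\bar b},
$$
where $\bar b$ is the average of the $2M$ values $b_a(x)$. Then $|\pi-1/2|\le\alpha/4$.

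Given $(X,A)=(x,a)$, draw $Y$ from a law depending only on $a$ and $\xi_a(x)$. When $\xi_a(x)$ is admissible, require its visit marginals to be $p_a^\circ+D\xi_a(x)$. Identifying a score with its array of values $f_t(k)$, let the learner return
$$
x\mapsto\langle f,p_a^\circ+D\xi_a(x)\rangle
$$
on these $M$ points, and zero elsewhere. If the whole table is admissible, this is an instance with an exact learner.

For such a table, $p_a=p_a^\circ+D\bar\xi_a$, where
$$
\bar\xi_a-\zeta\theta_a=\frac1{M\bar b}\sum_x\frac{b_0(x)+b_1(x)}2\{\xi_a(x)-\zeta\theta_a\}.
$$
Given $\theta$, the summands are independent, and they are centered by the invariance of $\nu$. Since $\bar b\ge1/2$, we have $\mathbb E\|\bar\xi_a-\zeta\theta_a\|\le6\sqrt{N/M}$. The bound $|S_{k\ell}|\le1$ and the condition on $D$ give $|\Psi-\Psi_\theta|\le\sum_a\|\bar\xi_a-\zeta\theta_a\|$.

**Step 2: An invariant experiment.** Let $\mathbb P$ be the joint law of $\theta$, the table and the sample. Define a second law $\mathbb P'$ as follows. Draw $\theta$ as before, draw the $X_i$ uniformly without replacement, and draw fair treatments $A_i$. Draw each entry $\xi_{1-A_i}(X_i)$ from the tilted law
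$$
\{1+\tfrac\alpha2\operatorname{sgn}\langle\theta_{1-A_i},\xi\rangle\}\,\nu(d\xi).
$$
Draw all other entries from $\nu$, and generate outcomes as before.

Let $q\ge1-n^2/(2M)$ be the probability that $n$ uniform draws are distinct. On distinct covariates, $d\mathbb P/d\mathbb P'=q\bar b^{-n}$. Under $\mathbb P'$, the $2M$ signs defining $\bar b$ are independent given $\theta$, the $X_i$ and the $A_i$. Exactly $n$ of them have mean $\alpha/2$, and the others are centered. Since $1-\bar b^{-n}\le n(\bar b-1)$,
$$
\operatorname{TV}(\mathbb P,\mathbb P')\le1-q+n\,\mathbb E'|\bar b-1|\le\frac{n^2}{2M}+\frac{n^2}{8M}+\frac n{2\sqrt{2M}}\le\frac n{\sqrt M}.
$$
Together with Step 1, this shows that every procedure satisfies, for all $\rho>0$,
$$
\sup_{\rm instances}\mathbb P(|\widehat\Psi-\Psi|\ge\rho)\ge\mathbb P'(|\widehat\Psi-\Psi_\theta|\ge2\rho)-\frac n{\sqrt M}-2M\nu_0-\frac{12}\rho\sqrt{\frac NM}.\tag{11}
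$$

**Step 3: What the regressions reveal.** Work under $\mathbb P'$. Let $\mathcal F_0$ be generated by the sample, the procedure's randomization, and all table entries except the $\xi_{1-A_i}(X_i)$. Let $\Xi_a$ be the matrix with columns $\theta_a$ and $\xi_a(X_i)$ for $A_i\ne a$.

The observed outcomes depend only on entries included in $\mathcal F_0$. Given $\mathcal F_0$, the matrices $\Xi_0,\Xi_1$ are therefore independent, and each has a law invariant under left multiplication by orthogonal matrices.

The answer to a request $(a,f)$ is determined by $\mathcal F_0$ and $(D^\top f)^\top\Xi_a$. Start with $\mathcal N_0=\mathcal N_1=\mathbb R^N$. At each request, project $D^\top f$ onto $\mathcal N_a$. If the projection is nonzero, normalize it to $u$, reveal $u^\top\Xi_a$, and replace $\mathcal N_a$ by $\mathcal N_a\cap u^\perp$.

Given everything revealed so far, the projections of $\Xi_a$ onto $\mathcal N_a$ are independent across arms and orthogonally invariant within those subspaces. This follows by induction. The next $u$ is determined by the past, and conditioning on $u^\top\Xi_a$ preserves independence and invariance under transformations fixing $u$.

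Let $\mathcal F$ be the final information, so that $\widehat\Psi$ is $\mathcal F$-measurable. The final subspaces have dimensions $d_a$ and total codimension at most $m$. Given $\mathcal F$, the projections $\theta_a'$ of $\theta_a$ onto $\mathcal N_a$ are independent and uniform on spheres of known radii.

At each stage put $\chi_a=\|\theta_a'\|^2/d_a$, keeping its previous value if $d_a$ becomes zero. Revealing one direction multiplies the conditional expected squared radius by $1-1/d_a$. Only one arm changes at a time, so $\chi_1\chi_0$ is a martingale with mean $N^{-2}$. It is always at most 1. If $m\le N/2$, it is at most $2N^{-2}$, because $d_1d_0\ge N(N-m)$. Hence
$$
\mathbb P'\Big(\chi_1\chi_0\ge\frac1{2N^2}\Big)\ge
\begin{cases}1/(2N^2),&\text{always},\\ 1/3,&m\le N/2.\end{cases}\tag{12}
$$

**Step 4: The remaining uncertainty.** Put $\bar p_a=p_a^\circ+\zeta D(\theta_a-\theta_a')$. Apart from an $\mathcal F$-measurable term, $\Psi_\theta$ equals
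$$
\frac\zeta2\mathsf S(D\theta_1',\bar p_0)+\frac\zeta2\mathsf S(\bar p_1,D\theta_0')+\frac{\zeta^2}2\mathsf S(D\theta_1',D\theta_0').
$$
Let $\Gamma$ be the largest of the following three norms:

- the Euclidean norm of $\mathsf S(D\,\cdot,\bar p_0)$ on $\mathcal N_1$;
- the Euclidean norm of $\mathsf S(\bar p_1,D\,\cdot)$ on $\mathcal N_0$;
- the Frobenius norm of $\mathsf S(D\,\cdot,D\,\cdot)$ on $\mathcal N_1\times\mathcal N_0$.

Since $\zeta,\chi_a\le1$, one of the three terms has conditional second moment at least $\zeta^4\chi_1\chi_0\Gamma^2/4$.

A linear function of a uniform point on a sphere has fourth moment at most three times its squared second moment. Conditioning and Minkowski's inequality give the factor nine for the bilinear term. By the Paley–Zygmund inequality, the selected term is at least half its root mean square in absolute value with probability at least $1/16$.

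The four sign changes $(\pm\theta_1',\pm\theta_0')$ preserve the conditional law and leave $\widehat\Psi$ fixed. Each of the three terms is a signed average of the four resulting estimation errors. At least one error is therefore as large in absolute value as the selected term. Thus
$$
\mathbb P'\Big(|\widehat\Psi-\Psi_\theta|\ge\tfrac14\zeta^2\sqrt{\chi_1\chi_0}\,\Gamma\ \Big|\ \mathcal F\Big)\ge\frac1{64}.\tag{13}
$$

### C.3 Lower bounds in Theorem 1

Take $N=m^\star-1$, and let $\nu$ be uniform on the unit sphere. Let $D$ be $(4K\sqrt T)^{-1}$ times an isometry onto $\mathcal H$.

With probability $3/4$, let the trajectory be constantly $K$ under treatment and constantly $1$ under control. Otherwise, draw it from the mass function
$$
K^{-T}\Big\{1+4K\sum_t(D\xi)_{t,y_t}\Big\}.
$$
This is a probability distribution whenever $\|\xi\|\le1$. The resulting marginals have the form $p_a^\circ+D\xi$, and $\nu_0=0$. The whole trajectory law is affine in $\xi$. The exact regression of any function of the trajectory is thus affine in $\xi_a(x)$, which is all that Step 3 of Section C.2 requires.

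**Adaptive procedures.** Any treated and control laws in this family have win probability at least $9/16$. Hence $\mathsf S(\bar p_1,\bar p_0)\ge1/8$. If $m<m^\star$, Lemma 2(ii) implies $\Gamma>0$.

The arrays $p_a^\circ+D\xi$ with $\|\xi\|\le1$, together with the pairs of subspaces of total codimension below $m^\star$, form a compact set. The function $\Gamma$ is continuous on this set. It is therefore bounded below by a positive constant depending only on $K,T,\omega$. Since $\zeta$ is a constant multiple of $\alpha$, inequalities (11)–(13) with $M\to\infty$ show that $\alpha^2$ is unavoidable.

**Nonadaptive procedures.** If $m<2N$, some arm receives fewer than $N$ requests. Condition on $\mathcal F_0$ and suppose it is arm 1; the other case is symmetric. Choose a unit vector $u$ orthogonal to all directions requested in that arm.

Reflecting $\Xi_1$ in $u^\perp$ preserves its law and every answer. It changes $\Psi_\theta$, in absolute value, by
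$$
\zeta\,|\langle u,\theta_1\rangle|\,|\mathsf S(Du,p_0^\circ+\zeta D\theta_0)|.
$$
The conditional second moment of this change is
$$
\frac{\zeta^2}N\Big\{\mathsf S(Du,p_0^\circ)^2+\frac{\zeta^2}N\|\mathsf S(Du,D\,\cdot)\|^2\Big\}\ge c\zeta^4.
$$
The inequality holds uniformly in $u$ by compactness, because $Du\notin\mathcal Z$ and $p_0^\circ,\mathcal H,\mathcal Z$ span $\mathcal A$.

The two random factors are independent, and each has fourth moment at most three times its squared second moment. By the Paley–Zygmund inequality and reflection, the error is at least $c'\zeta^2$ with probability at least $1/32$. Apply (11) with $M\to\infty$. Together with Section C.1, this completes the proof. $\square$

### C.4 Proof of Theorem 3

**Step 1: Allocating categories to visits.** Put $\lambda=\tau(m)/(8m)$. We first find disjoint groups of visits $B_j$ and positive integers $\ell_j$ such that
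$$
\sum_j\ell_j=m,\qquad 3\ell_j\le K,\qquad \frac1{\ell_j^2}\sum_{t\in B_j}\omega_t\ge\lambda.\tag{14}
$$

Suppose $K\ge3m$, and let $B=\{t:\omega_t\ge\lambda\}$. For this $B$, at least one of the two terms in the definition of $\tau(m)$ is at least $\tau(m)/2$.

- If it is the first, then $\sum_{t\in B}\sqrt{\omega_t/\lambda}\ge2m$, so $\sum_{t\in B}\lfloor\sqrt{\omega_t/\lambda}\rfloor\ge m$. Use singleton groups with integers $\ell_t\le\sqrt{\omega_t/\lambda}$ summing to $m$, discarding zeros.
- If it is the second, the visits outside $B$ have total weight at least $4m\lambda$. Greedily form $m$ groups with weights in $[\lambda,2\lambda)$, and put $\ell_j=1$.

Now suppose the weights are equal and $m\le T\lfloor K/3\rfloor$. If $m\le T$, use $m$ groups of $\lfloor T/m\rfloor$ visits with $\ell_j=1$. Otherwise use singletons, with $\ell_t\in\{\lfloor m/T\rfloor,\lceil m/T\rceil\}$ summing to $m$. The last quantity in (14) is at least $1/(2m)$ in the first case and $T/(4m^2)$ in the second. By (1), both cases satisfy (14).

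**Step 2: The perturbations.** At visits in $B_j$, let both base distributions be uniform on $\{1,\dots,3\ell_j\}$. At all other visits, put mass one on category 1. Divide each group's categories into consecutive triples, giving $m$ triples in total.

Take $N=2m$, with two coordinates $(\xi',\xi'')$ per triple. At every visit in the corresponding group, define $D\xi$ on that triple as
$$
\frac{\xi'u'+\xi''u''}{3\ell_j},\qquad u'=\frac{(1,0,-1)^\top}{\sqrt2},\quad u''=\frac{(1,-2,1)^\top}{\sqrt6}.
$$
Set $D\xi$ to zero elsewhere. Cauchy–Schwarz gives $\|(D\xi)_t\|_{\ell_1}\le\|\xi\|$. Let the visits be conditionally independent given $(X,A)$.

Each perturbation sums to zero within its triple, so different triples are orthogonal under $\mathsf S$. Within a triple, $u'^\top Su''=1/\sqrt3$. By (14), all $2m$ singular values of $\mathsf S(D\,\cdot,D\,\cdot)$ are at least $\lambda/(9\sqrt3)\ge\lambda/16$. By interlacing, restriction to subspaces of total codimension at most $m$ leaves at least $m$ singular values this large. Hence
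$$
\Gamma\ge\sqrt m\,\lambda/16.
$$

**Step 3: Conclusion.** Let $\rho_0=\alpha^2\tau(m)/(m^{3/2}\log n)$. By Section C.1, we may assume that $n$ exceeds an absolute constant and that $\rho_0\ge n^{-1/2}$. In particular, $m\le n^{1/3}$.

Let $\nu$ be centered Gaussian with covariance $(10\log n)^{-1}I$, and take $M=n^3$. Inadmissibility requires one of $3m$ centered normal variables, each with variance at most $(10\log n)^{-1}$, to fall below $-1$. Thus $\nu_0\le3mn^{-5}$. Also, $\zeta^2$ is an absolute multiple of $\alpha^2/\log n$.

Since $m=N/2$, inequalities (12) and (13) give
$$
\mathbb P'(|\widehat\Psi-\Psi_\theta|\ge2c\rho_0)\ge1/192
$$
for an absolute $c>0$. With $\rho=c\rho_0$, the three subtracted terms in (11) are $O(n^{-1/2})$, $O(n^{-5/3})$ and $O(n^{-5/6})$. Hence $\rho_0$ is unavoidable. $\square$

## Appendix D. Proof of Corollary 1

**Sufficiency.** Let $b=\min\{(\alpha^4n)^{1/3},(T^2\alpha^4n)^{1/5}\}\ge1$. Then
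$$
\alpha^2\min(1,T/b)\,b^{-3/2}=n^{-1/2}.
$$
By (1), Theorem 2(ii) with $r=\lceil L^2b\rceil$ gives error $O_p(n^{-1/2})$.

Alternatively, use $KT$ control-arm regressions and $I_1$ to estimate each $s_{tk}=E_0\operatorname{sgn}\{k-Y(t)\}$. By Lemma 1, each estimate has mean squared error at most $Ce_n^2$. For $f(y)=\sum_t\omega_t\widehat s_{t,y_t}$, Jensen's inequality gives $\|f-2h_1\|_{(1)}=O_p(e_n)$. Hence $\frac12+\frac12P_2\widehat\varphi_1(f)$ has error $O_p(e_n)$, uniformly in $K$ and $T$. It uses $KT+1$ regressions.

**Necessity.** If $1\le m=o(m_n/\log n)$, then eventually $m\le T\lfloor K/3\rfloor$ and $m\le b$. The error in Theorem 3 is at least a constant times
$$
n^{-1/2}(b/m)^{3/2}/\log n,
$$
which is of larger order than $n^{-1/2}$.

**Real-valued outcomes.** Necessity follows by restricting to $K=n$. For sufficiency, set aside $n'=\lfloor n/3\rfloor$ records. At each visit, use their distinct outcome values and the open gaps they determine as categories. There are at most $2n'+1\le n$ categories. Coarsening changes a comparison only if both outcomes fall in the same gap.

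Two fresh draws from the observed distribution fall in the same gap with probability at most $2/(n'+2)$. Indeed, they must then be adjacent among $n'+2$ exchangeable values with ties broken at random. Each counterfactual marginal has density at most $1/\varepsilon$ with respect to the observed marginal. The expected absolute change in $\Psi$ is therefore $O(1/n)$. Apply the finite-category estimator to the remaining records. $\square$
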